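\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gc}{\gamma_c}

\title{Collective stability of non-resonant winner-take-all circuits is guaranteed below a critical coupling and undecidable above it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cortex is often modeled as a large collection of winner-take-all (WTA) circuits, each restrained by its own inhibition and linked to the others by excitation. Because the neurons do not saturate, these links can cause run-away activity. We ask how much coupling can be certified as safe from the properties of one module, and what can be certified beyond that point. We consider rectified-linear WTAs with self-excitation $\alpha$, inhibitory loop gain $\beta$, relative inhibitory time constant $\tau$ and zero inhibitory threshold, in the range $1\le\alpha<1+\beta$, $\beta\tau<1$, $\tau\ge1/2$. Put $\gc=1+\beta-\alpha$. We prove that trajectories are bounded in every network whose units each receive total weight less than $\gc$ if and only if the frequency response of the module has no resonance. With or without resonance, symmetric coupling below $\gc$ is safe, and it tolerates weak directed links whose permitted strength does not depend on the number of modules. When the symmetric coupling equals $\gc$, however, arbitrarily weak directed links make boundedness undecidable. For networks given by rational weights and constant inputs, the problem is $\Pi^0_2$-hard. For non-resonant modules there is thus a sharp transition. Below $\gc$ the wiring is irrelevant to boundedness. Above $\gc$, by any margin, no algorithm can decide it even when given the complete wiring.
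\end{abstract}

\section{Introduction}

The local circuits of the neocortex amplify their inputs by recurrent excitation, and rely on inhibition to keep that amplification finite (Douglas \& Martin, 2004). The WTA is a standard model of such a circuit. A few WTAs joined by excitatory links can implement a finite automaton (Rutishauser \& Douglas, 2009). But every added link closes new positive feedback loops, and no single inhibitory neuron sees these loops in full. How strongly can the modules be coupled before activity runs away?

Rutishauser, Douglas and Slotine (2011) proposed to answer this question from the bottom up, by finding conditions on one module that protect every network built from it. For two bidirectionally coupled WTAs they derived the bound $\gamma<2\sqrt\beta-\alpha$ on the coupling weight. For large networks they applied it to the summed bidirectional weights reaching a unit, and supported this by simulation. Their program raises two questions. What is the best guarantee that knowledge of the module can give? And how much more could be obtained from the top down, by analyzing the particular network?

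Existing stability theory does not answer the first question. The copositivity criterion of Hahnloser, Seung and Slotine (2003) needs a symmetric weight matrix. The Lyapunov function of Seung, Richardson, Lagarias and Hopfield (1998) allows separate inhibitory units, but needs symmetric excitation. Comparison with the purely excitatory network (Wersing, Beyn \& Ritter, 2001; Nozari \& Cort\'es, 2021) allows arbitrary wiring, as does the recent diagonal stability theorem of Retnaraj, Betteti, Bullo and Cort\'es (2026). Both of these require $\alpha<1$, and so exclude the hard WTA.

For the second question, there are undecidability results about stability in several broad classes of systems. These include piecewise affine and saturated maps (Blondel et al., 2001a,b), queueing networks (Gamarnik \& Katz, 2009) and polynomial vector fields (Korda, 2026). Closest to our setting, Baeumer and Kresin (2026) encode machines in the equations $\dot x=-x+[Ax]_+$, with a signed rational matrix $A$, to prove that stationarity of rectified Hawkes processes is undecidable. These results leave the choice of interactions to the construction. They do not say whether undecidability can occur among identical stable modules with limited excitatory coupling, or at what coupling it begins.

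We answer both questions for WTAs without resonance, in a parameter range that contains the hard-WTA range of Rutishauser et al. The two answers involve the same number, the inverse $\gc$ of the module's steady-state gain. Below this coupling every network is stable, and above it stability is undecidable. For resonant modules we prove the same transition when the strong links are bidirectional, and we show that strong directed links cause run-away before $\gc$ is reached.

\section{Results}

We first define the model and state three theorems. We then prove an inequality for a single unit and use it to bound arbitrarily wired networks, and we treat bidirectional coupling by a separate argument. The last three subsections construct networks at the critical coupling whose stability cannot be decided.

\subsection{The network model}

Each WTA $\mu$ has $n\ge2$ excitatory units $x_i$ and one inhibitory unit $y_\mu$. With $[u]_+=\max(u,0)$, the dynamics are
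\begin{equation}\label{eq:model}
\dot x_i=-x_i+[\alpha x_i-y_\mu+d_i]_+\quad(i\in\mu),\qquad
\tau\dot y_\mu=-y_\mu+\beta\sum_{i\in\mu}x_i ,
\end{equation}
where $d_i$ is the drive that reaches unit $i$ from outside its WTA. This is the model of Rutishauser et al.\ (2011) with unit load and zero inhibitory threshold. Time is measured in excitatory time constants, $y_\mu$ is the inhibitory rate multiplied by their $\beta_1$, and $\beta=\beta_1\beta_2$. All activities are nonnegative. Throughout the paper we assume
\begin{equation}\label{eq:range}
1\le\alpha<1+\beta,\qquad \rho:=\beta\tau<1,\qquad \tau\ge\tfrac12 .
\end{equation}
For $\tau=1$ this contains their range $1<\alpha<2\sqrt\beta$, $\beta<1$.

A lone winner responds to its drive with transfer function $1/Q(s)$, where
\begin{equation}\label{eq:Q}
Q(s)=s+1-\alpha+\frac{\beta}{1+\tau s},\qquad \gc:=Q(0)=1+\beta-\alpha .
\end{equation}
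We call the module \emph{non-resonant} if $|1/Q(i\omega)|$ is largest at $\omega=0$. As shown in Appendix A, this means
\begin{equation}\label{eq:nonres}
2\beta\tau^2\gc\le(1-\beta\tau)^2 .
\end{equation}
For fixed $\beta$ and $\tau$, every module of sufficiently high gain $1/\gc$ is non-resonant.

\subsection{Combining WTAs: the main theorems}

A \emph{network} consists of finitely many identical WTAs with drives $d=b+\Gamma x$. The constant $b_i$ is the external input minus the threshold, and may have either sign. The matrix $\Gamma$ is nonnegative, and $\Gamma_{ij}=0$ when $i$ and $j$ belong to the same WTA. Its \emph{in-strength} is $\max_i\sum_j\Gamma_{ij}$. The vector field is globally Lipschitz, so solutions exist for all time. We call a network \emph{stable} if every trajectory is bounded.

\begin{theorem}[arbitrary wiring]\label{th:any}
Assume \eqref{eq:range}.
\begin{itemize}
\item[(a)] If the module is non-resonant and $\gamma<\gc$, every network of in-strength at most $\gamma$ is stable. Moreover,
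\[
\max_i x_i(t)\le C\Big(e^{-ct}\max_i x_i(0)+\max_i|b_i|\Big),
\]
where $C,c>0$ depend only on $\alpha,\beta,\tau,\gamma$.
\item[(b)] If the module is resonant, some network with $b=0$ and in-strength less than $\gc$ has an exponentially growing trajectory.
\end{itemize}
\end{theorem}

Rutishauser et al.\ distinguish bidirectional links from unidirectional ones. Accordingly, a \emph{$(\gamma,\phi)$-network} is one with $\Gamma=S+\Phi$, where $S\ge0$ is symmetric with row sums at most $\gamma$, and $\Phi\ge0$ has row and column sums at most $\phi$.

\begin{theorem}[bidirectional coupling]\label{th:sym}
Assume \eqref{eq:range}. For every $\gamma<\gc$ there is a $\phi>0$, depending only on $\alpha,\beta,\tau,n,\gamma$, such that every $(\gamma,\phi)$-network is stable.
\end{theorem}

\begin{theorem}[critical coupling]\label{th:und}
Fix rational $\alpha,\beta,\tau$ satisfying \eqref{eq:range}, any $n\ge2$, and any $\phi>0$. Deciding whether a given $(\gc,\phi)$-network with rational $\Gamma$ and $b$ is stable is $\Pi^0_2$-hard. In particular, neither the stable nor the unstable networks of this class can be enumerated by an algorithm.
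\end{theorem}

Here $\Pi^0_2$-hard means at least as hard as deciding whether a program halts on every input. A $(\gc,\phi)$-network has in-strength at most $\gc+\phi$, so Theorems \ref{th:any}(a) and \ref{th:und} combine as follows.

\begin{corollary}
Fix a module with rational parameters satisfying \eqref{eq:range} and \eqref{eq:nonres}, and consider the rational networks of in-strength at most $\gamma$. If $\gamma<\gc$, they are all stable. If $\gamma>\gc$, their stability is undecidable.
\end{corollary}

In the proofs, $C$ and $c$ denote positive constants whose values may change from line to line.

\subsection{Stability of a single unit within a WTA}

The competitors of a unit affect it only by adding inhibition. We therefore look for a storage function that extra inhibition can never increase. Such a function treats all sets of active units at once. Put
\[
\nu=\min\Big(\gc,\frac{(1-\rho)^2}{2\beta\tau^2}\Big),\qquad \theta=\frac{1-\rho}{1+\rho}.
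\]
Then $\nu=\gc$ exactly when the module is non-resonant.

\begin{lemma}\label{lem:unit}
Let $x$ be any excitatory unit, $y$ its inhibitory unit, and $d(t)$ its drive. Define
\[
q=[\beta(1+\theta)x-y]_+,\qquad V=\nu\Big(\theta x^2+\frac{\tau q^2}{\beta\theta}\Big).
\]
Then $\nu\theta x^2\le V\le Cx^2$. Whatever the other units do,
\begin{equation}\label{eq:diss}
\dot V\le[d]_+^2-\nu^2x^2 .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $V$ follow from $y\ge0$. Set $\kappa=2\tau/(1-\rho)=\tau(1+\theta)/\theta$, and
\[
P=\theta x+\kappa q\ge0,\qquad e=q-\beta\theta x .
\]
We have $\beta x-y\le e$, with equality when $q>0$. Since $\tau\dot y\ge\beta x-y$,
\begin{equation}\label{eq:Vdot}
\dot V\le2\nu\Big(P\dot x-\frac{qe}{\beta\theta}\Big).
\end{equation}
The identity $\kappa\beta\theta=1-\theta$ gives $P-x=\kappa e$ and $P-q/(\beta\theta)=-e/\beta$.

Suppose first that the argument of the rectifier is nonnegative. Then $\dot x=\beta x-y-\gc x+d\le e-\nu x+[d]_+$. Using $2\nu P[d]_+\le[d]_+^2+\nu^2P^2$ in \eqref{eq:Vdot}, we obtain
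\[
\dot V-[d]_+^2+\nu^2x^2\le\nu^2(P-x)^2+2\nu e\Big(P-\frac q{\beta\theta}\Big)=\nu e^2\Big(\nu\kappa^2-\frac2\beta\Big).
\]
This is at most zero by the definition of $\nu$.

Otherwise $\dot x=-x$. Since $\kappa\ge1$, Eq \eqref{eq:Vdot} gives
\[
\dot V\le2\nu\Big(-\theta x^2-(\kappa-1)qx-\frac{q^2}{\beta\theta}\Big)\le-2\nu\theta x^2 ,
\]
and it remains to check that $\nu\le2\theta$. By \eqref{eq:range}, $\nu\le\beta\le2\rho$ and $\nu\le(1-\rho)^2/\rho$. The first bound is at most $2\theta$ if $\rho^2+2\rho\le1$, and the second is at most $2\theta$ if $\rho^2+2\rho\ge1$.
\end{proof}

Integrating \eqref{eq:diss} gives an estimate that we will use repeatedly. For $s\le t$,
\begin{equation}\label{eq:iss}
x(t)^2\le Ce^{-c(t-s)}x(s)^2+C\int_s^te^{-c(t-t')}[d(t')]_+^2\,dt' .
\end{equation}

\subsection{Stability of arbitrarily coupled WTAs}\label{sec:any}

Theorem \ref{th:any}(a) now follows by a small-gain argument of the usual kind (Moylan \& Hill, 1978). We prove its conclusion for any module satisfying \eqref{eq:range} and any $\gamma<\nu$.

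Choose $\gamma_1\in(\gamma,\nu)$. By Lemma \ref{lem:unit} there is a $c>0$ such that $\dot V_i+2cV_i\le[d_i]_+^2-\gamma_1^2x_i^2$ for every unit. Fix $t$, and write
\[
\|f\|^2=\int_0^te^{-2c(t-s)}f(s)^2\,ds,\qquad m=\max_j\|x_j\|,\qquad a=e^{-ct}\max_j\sqrt{V_j(0)}+\frac{\max_j|b_j|}{\sqrt{2c}} .
\]
Integration and the triangle inequality give
\[
V_i(t)+\gamma_1^2\|x_i\|^2\le e^{-2ct}V_i(0)+\|[d_i]_+\|^2\le(a+\gamma m)^2 .
\]
Hence $\gamma_1m\le a+\gamma m$, and so $\sqrt{V_i(t)}\le\gamma_1a/(\gamma_1-\gamma)$. This is the stated bound. The inhibitory units are stable linear filters of the excitatory ones, so they are bounded too. \qed

The proof uses only $d_i\le|b_i|+\sum_j\Gamma_{ij}x_j$. The bound therefore survives if synapses fail or fluctuate below their nominal weights, or if long-range inhibition of any strength is added onto excitatory units. Part (b) is proved in Appendix A.

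\subsubsection{Example}

Rutishauser et al.\ simulate a single WTA with $\alpha=1.3$, $\beta=0.5$ and $\tau=1$. This module is non-resonant, and $\gc=0.2$. Their bound for bidirectional links is about $0.114$. By the corollary, any wiring of in-strength below $0.2$ is safe, and stability is undecidable for any larger allowance than $0.2$. Their large-network simulation uses $\beta=0.8$. That module is resonant, with $\gc=0.5$, so Theorems \ref{th:any}(b), \ref{th:sym} and \ref{th:und} apply to it.

\subsection{Stability of bidirectionally coupled WTAs}

We prove Theorem \ref{th:sym}. Let $B$ be the incidence matrix of units and WTAs, so that $\|B\|^2=n$. Put
\[
W=\alpha I+S,\qquad A=I-W+\beta BB^T,\qquad z=\beta B^Tx-y .
\]
For $x\ge0$ we have $|B^Tx|\ge|x|$, and therefore $x^TAx\ge(\gc-\gamma)|x|^2$.

First take $b=0$ and $\Phi=0$. Write $u=Wx-By=x-Ax+Bz$, $u_-=[-u]_+$ and $v=[u]_+-x$. The dynamics are $\dot x=v$ and $\tau\dot y=z$. Consider
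\[
L=\tau\Big(\tfrac12|[u]_+|^2-u^Tx+\tfrac12|x|^2\Big)+\tfrac12x^TAx,\qquad H=\tfrac12|x|^2-\frac{\tau}{2\beta}|y|^2 .
\]
The function $L$ is an instance of that of Seung et al.\ (1998). Its first bracket equals $\frac12|v|^2+x^Tu_-\ge0$. Using $x-u=u_--v$ and $u_-^Tv=-x^Tu_-$, we find
\begin{align*}
\dot L&=\tau v^TWv-(1+\tau)(|v|^2+x^Tu_-)\le-(1-\rho)(|v|^2+x^Tu_-),\\
\dot H&=-x^TAx+|z|^2/\beta+x^Tu_-,\\
\tfrac{d}{dt}\,\tau|z|^2&=2\rho\,z^TB^Tv-2|z|^2\le-|z|^2+n|v|^2 .
\end{align*}
The first inequality uses $\|W\|\le\alpha+\gamma<1+\beta$. Let $\mathcal L=L+\epsilon(H+2\tau|z|^2/\beta)$ and $R^2=|x|^2+|z|^2$. Since $|y|^2\le2|z|^2+2\beta^2n|x|^2$, for small $\epsilon>0$ we have
\[
cR^2\le\mathcal L\le CR^2,\qquad|\nabla\mathcal L|\le CR,\qquad\dot{\mathcal L}\le-cR^2 .
\]
The constants do not depend on the number of WTAs.

Restoring $b$ and $\Phi$ changes the vector field by at most $|b|+\phi|x|$, because $\|\Phi\|\le\phi$. Then $\dot{\mathcal L}\le-(c-C\phi)R^2+C|b|R$, and every trajectory is bounded when $\phi<c/C$. \qed

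Note that $\gc-(2\sqrt\beta-\alpha)=(1-\sqrt\beta)^2$. Theorem \ref{th:sym} thus confirms that the bound of Rutishauser et al.\ prevents run-away in bidirectional networks of any size.

\subsection{Gates and registers}

The networks of Theorem \ref{th:und} are assembled from two components.

A \emph{gate} is one WTA. Its first unit has constant drive $\gc$, and its second unit has a variable drive $d(t)$. The output is $g=x_1$. The gate acts as an inverter, because a large $d$ silences the first unit.

A \emph{register} is a pair of WTAs whose first units, here called $x_1$ and $x_2$, are linked bidirectionally with weight $\gc$. Both receive the same additional drive $f(t)$. The link cancels the net leak, as in the tuned neural integrator of Seung (1996). The content of the register is
\[
X=\frac{x_1+x_2-\tau(y_1+y_2)}{2(1-\rho)} .
\]
All remaining units of either component are \emph{idle}, meaning that they have zero drive. By \eqref{eq:iss}, idle units decay exponentially.

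One estimate serves for both components. Let $x$ be the first unit of a gate, or the pair $(x_1,x_2)$ of a register, and let $z=\beta x-y$. Then
\begin{equation}\label{eq:xz}
\dot x=z-A(x-\bar x)+f+r,\qquad\dot z=\beta\dot x-(z+h)/\tau .
\end{equation}
For a gate, $A=\gc$, $\bar x=1$ and $f=0$. For a register, $A=\gc\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, $\bar x=0$, and $f$ is added to both coordinates. The term $h_j$ is $\beta$ times the summed activity of the other units of the same WTA. The term $r\ge0$ accounts for rectification. If $r_j>0$ then $\dot x_j=-x_j$, so $r^T\dot x\le0$.

Let $E=\frac12(x-\bar x)^TA(x-\bar x)+|z|^2/(2\beta)$. From \eqref{eq:xz} and $\rho<1$,
\[
\dot E\le-|\dot x|^2+2z^T\dot x-|z|^2/\rho+C|f||\dot x|+|z||h|/\rho\le-c(|\dot x|^2+|z|^2)+C(f^2+|h|^2).
\]
We also have $E\le C(|\dot x|^2+|z|^2+f^2)$. For a register with $x_1\ge x_2$, this holds because $r_2\ge0$ gives $\gc(x_1-x_2)\le\dot x_2-z_2-f$. For a gate, $\gc(1-x)\le\dot x-z$, with equality unless $r>0$, and in that case $x-1<|\dot x|$. Consequently
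\begin{equation}\label{eq:E}
\dot E\le-cE+C(f^2+|h|^2).
\end{equation}

\begin{lemma}\label{lem:gate}
There are constants $G,D,C,c$, depending only on the module, such that on every trajectory of a gate and for all sufficiently late $s\le t$:
\begin{itemize}
\item[(i)] $g(t)\le G$;
\item[(ii)] if $d\ge D$ on $[s,t]$, then $g(t)\le Ce^{-c(t-s)}$;
\item[(iii)] if $d\le0$ on $[s,t]$, then $|g(t)-1|\le C(1+x_2(s)+y(s))e^{-c(t-s)}$.
\end{itemize}
If the gate starts with zero activity, these statements hold for all $s\ge0$.
\end{lemma}

\begin{proof}
Statement (i) follows from \eqref{eq:iss}.

For (ii), note that $\dot x_2\ge d-y$, and let $t'\in[s+2,t]$. If $y\ge D/2$ somewhere in $[t'-2,t']$, then $y(t')\ge e^{-2/\tau}D/2$. Otherwise $x_2\ge D/2$ on $[t'-1,t']$, and $y(t')\ge\beta(1-e^{-1/\tau})D/2$. Choose $D$ so that both bounds exceed $\alpha G+\gc$. Then $\dot g=-g$ on $[s+2,t]$.

For (iii), Eq \eqref{eq:iss} gives $h(t')\le C(1+x_2(s))e^{-c(t'-s)}$. Also $E(s)\le C(1+y(s))^2$. Now apply \eqref{eq:E}.
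\end{proof}

\begin{lemma}\label{lem:reg}
Suppose that eventually $|f|\le\bar f$. There is a constant $M$, depending only on the module and $\bar f$, with the following properties at all sufficiently late times. The quantities $|x_j-X|$, $|y_j-\beta X|$ and $|\dot X|$ are at most $M$. For every real $v$ and $s\le t$,
\begin{equation}\label{eq:reg}
\big|X(t)-[X(s)+v(t-s)]_+\big|\le M+\int_s^t\Big|\frac{f}{1-\rho}-v\Big| .
\end{equation}
If $|f|\le\bar f$ throughout, and initially $x_1=x_2$, $y_j=\beta x_j$ and the idle units are zero, this holds from time zero.
\end{lemma}

\begin{proof}
By \eqref{eq:E}, eventually $|z|\le C$ and $|x_1-x_2|\le C$. Since $x_j-\tau y_j=(1-\rho)x_j+\tau z_j$, this bounds $x_j-X$ and $y_j-\beta X$, and gives $X\ge-C$. By \eqref{eq:xz}, $r_j\le[C-x_j]_+$. Thus $r$ is bounded, and it vanishes when $X$ exceeds some constant $C_1$. Adding the equations gives the exact relation
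\[
(1-\rho)\dot X=f+\tfrac12(r_1+r_2-h_1-h_2).
\]
This bounds $\dot X$. At late times the total contribution of $h$ to $X$ is at most $1$.

Let $\Lambda$ be one plus the integral in \eqref{eq:reg}. Since $r\ge0$, we have $X(t)\ge X(s)+v(t-s)-\Lambda$. Together with $X\ge-C$, this is the required lower bound. If $X>C_1$ throughout $[s,t]$, then $X(t)\le X(s)+v(t-s)+\Lambda$. Otherwise, integrating from the last time at which $X\le C_1$ gives
\[
X(t)\le C_1+[v]_+(t-s)+\Lambda\le[X(s)+v(t-s)]_++C+\Lambda .\qedhere
\]
\end{proof}

In particular, a register with constant $f>0$ runs away. The value $\gc$ in Theorems \ref{th:any}(a) and \ref{th:sym} therefore cannot be included or improved.

\subsection{Large networks of gates and registers}

Gates can make the rate of each register depend on the contents of all the others. The result approximates a system with piecewise constant derivatives (Asarin, Maler \& Pnueli, 1995). Near a switching boundary a gate may be hysteretic, or remain undecided indefinitely. We will assume nothing about the rates there except that they are bounded.

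Cut $\mathbb R^J$ into open \emph{cells} by the hyperplanes $\xi_i=1,2,\dots,11$. A \emph{grid field} $F$ assigns an integer vector to each cell. Given $\eta>0$, a statement about cells holds \emph{clearly} at $\xi$ if it holds on every cell that meets the open cube of radius $\eta$ about $\xi$. All distances in $\mathbb R^J$ are in the maximum norm.

An \emph{$(M,\eta)$-path} of $F$ is an $M$-Lipschitz map $\xi:[s_0,\infty)\to[-\eta,\infty)^J$ with the following property. If $F_i=v$ clearly at $\xi(s)$ for all $s\in[s_1,s_2]$, then
\begin{equation}\label{eq:path}
\big|\xi_i(s_2)-[\xi_i(s_1)+v(s_2-s_1)]_+\big|\le\eta .
\end{equation}
The error in \eqref{eq:path} does not grow with the length of the interval.

\begin{lemma}\label{lem:grid}
Fix the module and $\phi$ as in Theorem \ref{th:und}. From a grid field $F$ one can compute a constant $M$, and then from any rational $\eta\in(0,1)$ a rational $(\gc,\phi)$-network, with these properties.
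\begin{itemize}
\item[(i)] Every trajectory yields an $(M,\eta)$-path of $F$, which is bounded if and only if the trajectory is bounded.
\item[(ii)] For every $\xi^0\ge0$, some trajectory yields such a path starting within $\eta$ of $\xi^0$.
\end{itemize}
\end{lemma}

\begin{proof}
We use $J$ registers and set $\xi_i(s)=X_i(\Theta s)/\Theta$. The large integer $\Theta$ is chosen last.

\emph{Wiring.} A NOR gate with inputs $g_1,\dots,g_N$ has drive $d=4D\sum_jg_j-2D$. Fix $\delta\le1/4$ with $\delta N\le1/2$ for every gate below. If all inputs are at most $\delta$, then $d\le0$. If some input is at least $1-\delta$, then $d\ge D$. The gates form four layers.
\begin{enumerate}
\item For each register $i$ and each level $a=k\pm\eta/2$, $1\le k\le11$, a comparator has drive $\epsilon^5(x-\Theta a)$, where $x$ is the first unit of the register and $0<\epsilon<1$. It signals $\xi_i<a$.
\item A NOR gate with one input inverts each comparator. It signals $\xi_i>a$.
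\item Each cell $\prod_i(a_i,a_i')$ has a detector. This is the NOR of the signals $\xi_i<a_i-\eta/2$ and $\xi_i>a_i'+\eta/2$, taken over the finite endpoints.
\item For each $i$ and each value $v$ of $F_i$, the gate $g_{i,v}$ is the NOR of the detectors of all cells on which $F_i\ne v$.
\end{enumerate}
With $v_i$ the least value of $F_i$, register $i$ receives
\[
f_i=(1-\rho)\Big(v_i+\sum_v(v-v_i)g_{i,v}\Big).
\]
All links are excitatory and join distinct WTAs. The constant terms go into $b$.

\emph{Making the links weak.} Eq \eqref{eq:model} is unchanged when all activities and drives of one WTA are multiplied by a positive number. Multiply those of layer $j$ by $\epsilon^{j-5}$, and leave the registers alone. In the equivalent network so obtained, each link into a comparator has weight $\epsilon$, and each link out of a gate has been multiplied by at most $\epsilon$. The number of links depends only on $F$. For a small rational $\epsilon$ we thus have a $(\gc,\phi)$-network, whatever $\Theta$ is. We continue in the unscaled variables.

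\emph{Bounds.} By Lemma \ref{lem:gate}(i), each $f_i$ is eventually bounded in terms of $F$ alone. Lemma \ref{lem:reg} then provides $M$, independent of $\eta$ and $\Theta$. The gates of layers 2--4 have bounded drives, and hence eventually bounded states. If a comparator has $d(s)\le0$, then $d(t')\le M(s-t')+2M$ at earlier times $t'$ after the transient. By \eqref{eq:iss} and the equation for $y$, it follows that $x_2(s)+y(s)\le C$ when $s$ is late enough. The prefactor in Lemma \ref{lem:gate}(iii) is therefore eventually bounded for all gates, independently of $\Theta$. So there is a time $T$, also independent of $\Theta$, after which a gate with sustained drive $d\le0$ or $d\ge D$ is within $\delta$ of $1$ or $0$, respectively.

\emph{Logic.} Take $\Theta$ so large that $\Theta\eta/2\ge3MT+M+D\epsilon^{-5}$. If $X_i(t)/\Theta$ is at least $\eta/2$ from the level of a comparator, that comparator has had the appropriate drive throughout $[t-3T,t]$. Follow this through the first three layers. At time $t$ a detector is at least $1-\delta$ if $X(t)/\Theta$ lies in the closure of its cell. It is at most $\delta$ if $X(t)/\Theta$ is at distance at least $\eta$ from the cell.

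Suppose now that $F_i=v$ clearly throughout a time interval. Then throughout that interval $g_{i,v}$ has drive at most $0$, and every other $g_{i,v'}$ has drive at least $D$. By Lemma \ref{lem:gate}, the integral in \eqref{eq:reg} is at most a constant $C$, independent of the interval and of $\Theta$. Taking $\Theta\ge(M+C)/\eta$ gives \eqref{eq:path} and $\xi_i\ge-\eta$, once an initial segment is discarded.

If $\xi$ is bounded, so are the registers, hence all drives, and hence all units by \eqref{eq:iss}. The converse is immediate. This proves (i).

For (ii), start the gates and idle units at zero, and register $i$ at $x_1=x_2=\Theta\xi_i^0$, $y_j=\beta x_j$. All the bounds then hold from time zero, and the logic is valid from time $3T$. By then $\xi$ has moved by at most $3MT/\Theta\le\eta$.

Every constant above is obtained by explicit estimates from $F$, $\eta$ and finitely many constants of the fixed module. The construction is therefore effective.
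\end{proof}

\subsection{Undecidability of stability}

A \emph{machine} has a vector of counters $a\in\mathbb N^m$. Each set $\sigma\subseteq\{1,\dots,m\}$ is either halting or carries an update $\Delta(\sigma)\in\{-1,0,1\}^m$, with $\Delta_j(\sigma)\ge0$ for $j\notin\sigma$. At each step the machine reads $\sigma=\{j:a_j>0\}$, and either halts or adds $\Delta(\sigma)$ to $a$. For halting sets we put $\Delta=0$. The machine is \emph{mortal} if it halts from every $a$. Mortality is $\Pi^0_2$-hard (Appendix B).

We construct a network that is stable if and only if a given machine is mortal. There are two difficulties. Every switching of a gate introduces an error, and stability concerns all initial states, most of which encode no configuration of the machine. We deal with the first by doubling the unit in which the counters are stored at each step, which makes the relative errors summable. We deal with the second by using a clock that becomes regular on every unbounded path, together with a switch that shuts the network down if a counter cannot be read. The clock is an expanding cycle like those of unstable queueing networks (Lu \& Kumar, 1991).

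\subsubsection{The grid field}

The coordinates are a switch $K$ and, for each $p\in\mathbb Z/3$, a clock register $R_p$ and a \emph{bank} of data registers $U_p,W_p,Z_{p,1},\dots,Z_{p,m}$. \emph{Phase $p$} is the condition $R_p>1>R_{p-1}$. The three phases are mutually exclusive. Write $\sigma_p=\{j:Z_{p,j}>1\}$.

Every rate is $-1$, with the following exceptions.
\begin{itemize}
\item If $K<2$ and phase $p$ holds, $R_{p+1}$ has rate $10$.
\item If in addition $\max(R_0,R_1,R_2)>11$, bank $p+1$ has the rates
\begin{align*}
U_{p+1}:&\quad 2\cdot\one[U_p>1]+\one[R_p<3],\\
W_{p+1}:&\quad 4\cdot\one[U_p>1]+2\cdot\one[R_p<3],\\
Z_{p+1,j}:&\quad 2\cdot\one[Z_{p,j}>1]+4\Delta_j(\sigma_p)\,\one[U_p<1<W_p].
\end{align*}
\item $K$ has rate $4$ if $K<4$ and either $K>1$ or the alarm holds.
\end{itemize}
The \emph{window} of bank $p$ is the condition that phase $p$ holds and $U_p<1<W_p$. The \emph{alarm} holds if, in the window of some bank $p$, either $\sigma_p$ is halting or $1<Z_{p,j}<2$ for some $j$.

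Take $M$ from Lemma \ref{lem:grid}. Below, the constants in $O(\cdot)$ depend only on $M$ and $m$, and can be computed from them. We choose $\eta$ small in terms of these constants, and consider any $(M,\eta)$-path.

\subsubsection{The switch}

The rate of $K$ is clearly $4$ on $[1+\eta,4-\eta]$ and clearly $-1$ above $4+\eta$. So $K$ is bounded on every path. If it ever reaches $3/2$, then by \eqref{eq:path} it eventually stays above $3$. All other registers then have clear rate $-1$, and the path is bounded.

In the next two subsections we assume $K<3/2$. The alarm then cannot hold clearly for a time $1/2$, since this would raise $K$ to at least $2-2\eta$.

\subsubsection{The clock}

A \emph{tick} of index $p$ and length $\ell\ge50$ is a time at which
\[
R_{p-1}=1+O(\eta),\qquad R_p=1+\ell,\qquad R_{p+1}=O(\eta).
\]
As long as $R_p\ge1+\eta$, phase $p+1$ clearly fails, so $R_{p-1}$ has clear rate $-1$. A time $O(\eta)$ after the tick, phase $p$ therefore holds clearly. It continues to do so until $R_p$, falling at rate $1$, reaches $1+\eta$. By then $R_{p+1}$ is large, so $R_p$ still has clear rate $-1$ and reaches $1$ within a further $2\eta$. This moment is a tick of index $p+1$ and length
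\[
\ell'=10\ell-1+O(\eta)\ge9\ell .
\]
We call the interval between the two ticks a \emph{round}. It lasts $\ell+O(\eta)$, and $\max_pR_p>12$ throughout. The errors in the definition of a tick do not accumulate, since $R_{p-1}$ is drained afresh in each round.

Every unbounded path has a tick. To see this, note that if eventually $\max_pR_p\le10$, all data registers drain and the path is bounded. Otherwise there is a time at which $R_p\ge9$ and $R_{p+1}\le1+\eta$ for some $p$. For if there were none, each $R_p$ would have clear rate $-1$ whenever $R_p\ge9$, and would eventually stay below $10$.

From that time $R_{p-1}$ drains, as long as $R_p\ge1+\eta$. While $R_{p-1}\ge1+\eta$, the register $R_{p+1}$ drains too, and after a time $3\eta$ phase $p-1$ holds clearly and $R_p$ rises. So $R_p$ loses at most $O(\eta)$ before $R_{p-1}$ has passed below $1-\eta$ to stay. Phase $p$ then holds clearly, starting with $R_p\ge8$. When $R_p$ reaches $1$, we have $R_{p+1}\ge60$ and $R_{p-1}=O(\eta)$. This is a tick.

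\subsubsection{One round of computation}

In a round of index $p$, banks $p$ and $p-1$ have clear rate $-1$, except for a time $O(\eta)$ at each end. By \eqref{eq:path}, a draining register is within $\eta$ of a given grid level only during an interval of length $3\eta$. The rates of bank $p+1$ are therefore clear outside $O(1)$ intervals of length $O(\eta)$. We may compute its contents from the nominal rates, stopped at zero, with total error $O(\eta)$.

Call a tick \emph{clean} if the entries of bank $p$ are at most $\ell$ and those of the other two banks are $O(\eta)$. A data register gains at most $6\ell+O(\eta)$ in the round in which it is written. It then drains for two rounds, each of length at least $9\ell$. Hence all sufficiently late ticks are clean, and every tick after a clean one is clean.

Let $u_k$, $w_k$ and $\zeta_{k,j}$ be the contents of $U_p$, $W_p$ and $Z_{p,j}$ at the $k$th clean tick, where $p$ is its index. The condition $R_p<3$ holds for the last two time units of the round. So
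\[
u_{k+1}=2[u_k-1]_++2+O(\eta),\qquad w_{k+1}=2u_{k+1}+O(\eta).
\]
After at most one round, therefore,
\begin{equation}\label{eq:u}
u_k\ge\tfrac32,\qquad w_k=2u_k+O(\eta),\qquad u_{k+1}=2u_k+O(\eta)\ge\tfrac32u_k .
\end{equation}
Consider a round in which \eqref{eq:u} holds and $u_k\ge20$. Measure time from its tick, up to $O(\eta)$. The window lasts from $u_k-1$ to $w_k-1$, and $Z_{p,j}$ lies between $1$ and $2$ from $\zeta_{k,j}-2$ to $\zeta_{k,j}-1$. If the second interval lay inside the first, the alarm would hold clearly for a time $1-O(\eta)$. So for each $j$,
\begin{equation}\label{eq:test}
\zeta_{k,j}<u_k+1\qquad\text{or}\qquad\zeta_{k,j}>w_k .
\end{equation}
Let $\sigma^k$ be the set of $j$ for which the second alternative holds. Then $\sigma_p=\sigma^k$ clearly from time $u_k$ to time $w_k-1$, up to $O(\eta)$. Hence $\sigma^k$ is not halting, and
\begin{equation}\label{eq:zeta}
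\zeta_{k+1,j}=2\zeta_{k,j}+4\Delta_j(\sigma^k)u_k+O(1).
\end{equation}
Stopping at zero changes this by only $O(1)$. Indeed, the register being written falls for longer than $O(1)$ only if $\Delta_j(\sigma^k)=-1$. In that case $j\in\sigma^k$, so it first rises by $2u_k+O(1)$ and then falls at rate at most $2$ for a time $u_k+O(\eta)$.

Put $\lambda_k=\zeta_k/(2u_k)\in\mathbb R^m$. By \eqref{eq:u} and \eqref{eq:zeta},
\begin{equation}\label{eq:lambda}
\lambda_{k+1}=\lambda_k+\Delta(\sigma^k)+e_k,\qquad|e_k|=O\big((1+|\lambda_k|)/u_k\big).
\end{equation}
Number these rounds from zero. Since $u_k$ grows geometrically, $\prod_k(1+O(1/u_k))=O(1)$. It follows that $|\lambda_k|=O(1+|\lambda_0|+k)$, and so
\begin{equation}\label{eq:sum}
\sum_k|e_k|=O\big((1+|\lambda_0|)/u_0\big).
\end{equation}

\subsubsection{Case 1: the network has an unbounded trajectory}

By Lemma \ref{lem:grid}(i) there is an unbounded path. On it $K<3/2$ forever, so the preceding analysis applies to infinitely many rounds. By \eqref{eq:lambda} and \eqref{eq:sum}, the vector $\lambda_k-\sum_{i<k}\Delta(\sigma^i)$ converges. Write its limit as $a_0+\chi$, with $a_0\in\mathbb Z^m$ and $\chi\in[0,1)^m$. Define $a_{k+1}=a_k+\Delta(\sigma^k)$. Then $\lambda_k=a_k+\chi+o(1)$.

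If $j\notin\sigma^k$, then \eqref{eq:test} gives $-o(1)\le a_{k,j}+\chi_j\le\frac12+o(1)$. For large $k$ this forces $a_{k,j}=0$. If $j\in\sigma^k$, then $a_{k,j}+\chi_j\ge1-o(1)$. For large $k$ this forces $a_{k,j}\ge1$, because $\chi_j<1$ is fixed. Thus eventually $a_k\in\mathbb N^m$, and its support is the non-halting set $\sigma^k$. The tail of $(a_k)$ is an infinite run, and the machine is not mortal.

\subsubsection{Case 2: the machine has an infinite run}

Let $a_0,a_1,\dots$ be the run. Choose a large $u$ and set
\[
U_0=u,\qquad W_0=2u,\qquad Z_{0,j}=(2a_{0,j}+\tfrac12)u,\qquad R_0=1+\ell,\qquad R_2=1,
\]
where $\ell\ge50$ exceeds all these data values by at least $1$. Set the other coordinates to zero. By Lemma \ref{lem:grid}(ii), some trajectory yields a path starting within $\eta$ of this point. Its start is a clean tick at which \eqref{eq:u} applies.

Take $u$ so large that the initial error in $\lambda_0$ and the bound \eqref{eq:sum} add up to less than $1/8$. We show by induction that $K\le2\eta$ and $|\lambda_{k,j}-a_{k,j}-\frac14|<\frac18$.

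Given this at tick $k$, we have $\zeta_{k,j}<\frac34u_k$ if $a_{k,j}=0$, and $\zeta_{k,j}>\frac94u_k$ otherwise. As long as $K\le1/2$, the round proceeds as described above. In and near the window, each $Z_{p,j}$ is then either $O(\eta)$ or greater than $3$, and $\sigma_p$ is the non-halting support of $a_k$. Near the ticks, every bank has $U$ and $W$ both $O(\eta)$ or both large, so no window is open. At all other times the other two phases clearly fail. The alarm therefore clearly fails throughout. So $K$ has had clear rate $-1$ since the start, and stays at most $2\eta$. Eq \eqref{eq:lambda} holds with $\sigma^k$ the support of $a_k$, and \eqref{eq:sum} completes the induction.

The clock thus ticks forever with growing lengths, and the trajectory is unbounded. Together with Case 1, this shows that the network is stable exactly when the machine is mortal, which proves Theorem \ref{th:und}. \qed

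\section{Discussion}

Reasoning from modules is usually regarded as a compromise, in which some precision is given up so that large networks can be handled. For non-resonant WTAs in the range \eqref{eq:range}, the compromise can be described exactly. The rule that each unit receives total weight less than $1+\beta-\alpha$ can be checked locally, and it bounds activity independently of the number and size of the modules. If the allowance is raised beyond this value by any amount, no method covers all the stable networks. This applies to Lyapunov functions, contraction metrics and any other finite certificates that can be checked mechanically, since otherwise the stable networks could be enumerated. Particular networks above the threshold can still be analyzed.

The proofs also separate the roles of the two kinds of links. Bidirectional links at the critical strength provide unbounded analog memory. Unidirectional links supply the control, and can be as weak as we like. When unidirectional links are strong, resonance matters. A ring can amplify an oscillation until its troughs are rectified, and rectification converts the oscillation into growth of the mean activity. This is the mechanism behind Theorem \ref{th:any}(b).

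The results have limits. Stability here means the absence of run-away, and we make no claim of convergence to equilibrium. The undecidable networks use exactly tuned weights, and their constant inputs are part of the problem instance. We have not determined whether stability is decidable when the total in-strength is at most exactly $\gc$. For resonant modules with arbitrary wiring, Section \ref{sec:any} and Theorem \ref{th:any}(b) place the run-away threshold in $[\nu,\gc)$. Its value, and whether undecidability begins there too, remain open.

\section{Appendix}

\subsection{Appendix A: Run-away in networks of resonant modules}

We first establish \eqref{eq:nonres} and then prove Theorem \ref{th:any}(b). From \eqref{eq:Q},
\[
Q(s)=\frac{\tau s^2+(1-\rho+\tau\gc)s+\gc}{1+\tau s},\qquad Q(s)-\gc=\frac{s(\tau s+1-\rho)}{1+\tau s}.
\]
So $Q(i\omega)\notin\{0,\gc\}$ for real $\omega\ne0$. As a function of $t=1+\tau^2\omega^2$, the quantity $|Q(i\omega)|^2$ has the form $A_1t+A_2+A_3/t$ with $A_1>0$. Its derivative with respect to $\omega^2$ at zero is $(1-\rho)^2-2\beta\tau^2\gc$. If \eqref{eq:nonres} holds, $|Q(i\omega)|$ is therefore nondecreasing for $\omega\ge0$. Otherwise it decreases to a unique minimum at some $\omega_*>0$ and then increases. Assume the latter.

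\emph{Choice of frequency.} The derivative $Q'(s)=1-\rho/(1+\tau s)^2$ does not vanish at $i\omega_*$. Since $|Q(i\omega)|$ is stationary there, $\arg Q(i\omega)$ has nonzero derivative. We can thus choose $\omega_0$ near $\omega_*$ with
\[
Q(i\omega_0)=g_0e^{i\vartheta},\qquad\vartheta=2\pi q/N,\qquad 0<g_0<\gc,
\]
for integers $q$ and $N\ge2$. We may also require that this derivative is nonzero at $\omega_0$, and that $|Q(im\omega_0)|>g_0$ for all $|m|\ge2$.

\emph{The network.} Take two rings of $N$ WTAs, and use only the first unit of each WTA. The other units stay at zero. Unit $j$ of either ring receives weight $g$ from unit $j+q$ of the other ring, and an additional $(\gamma-g)/N$ from each of the $N$ units of the other ring. For $0<g<\gamma$, the in-strength is $\gamma$.

We seek a solution in which the argument of the rectifier of unit $j$, in both rings, is $e^{\lambda t}P(\omega t+2\pi j/N)$. Here $P$ is $2\pi$-periodic and $\lambda>0$. Put
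\[
r=[-P]_+,\qquad s_m=\lambda+im\omega,\qquad c_m=ge^{im\vartheta}+(\gamma-g)\one[N\text{ divides }m].
\]
Define $x$ and $y$ by passing the rectified signal through the linear filters in \eqref{eq:model}. They are nonnegative, and the waveform of $x$ has Fourier coefficients $(\hat P_m+\hat r_m)/(1+s_m)$. This gives a solution of the network exactly when
\begin{equation}\label{eq:four}
(Q(s_m)-c_m)(\hat P_m+\hat r_m)=(1+s_m)\hat r_m\qquad(m\in\mathbb Z).
\end{equation}

At $(\lambda,\omega,g,\gamma)=(0,\omega_0,g_0,\gc)$ we have $Q(s_m)\ne c_m$ for $|m|\ge2$. Indeed, $c_m=\gc$ if $N$ divides $m$, and $|c_m|=g_0$ otherwise. Also $Q(s_m)-s_m$ is bounded. So near this parameter point, \eqref{eq:four} for $|m|\ge2$ reads
\begin{equation}\label{eq:high}
\hat P_m=k_m\hat r_m,\qquad k_m=\frac{1+s_m-Q(s_m)+c_m}{Q(s_m)-c_m},\qquad|k_m|\le\frac C{|m|}.
\end{equation}

\emph{A fixed point.} Let $\delta>0$ be small and put $\lambda=\delta^2$. Take
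\[
P(\varphi)=1+(1+\delta)\cos\varphi+\psi(\varphi).
\]
The function $\psi$ ranges over the closed convex set $\mathcal B$ of real continuous periodic functions with $\|\psi\|_\infty\le\delta/2$ and $\hat\psi_0=\hat\psi_{\pm1}=0$. Then $r\le3\delta/2$, the support of $r$ has length $O(\sqrt\delta)$, and $r\ge\delta/4$ for $|\varphi-\pi|\le\sqrt\delta/2$. Hence
\[
c\delta^{3/2}\le\hat r_0\le C\delta^{3/2},\qquad|\hat r_1|\le\hat r_0,\qquad\|r\|_{L^2}\le C\delta^{5/4}.
\]
Given $\psi$, the equation for $m=0$ determines
\[
\gamma=Q(\lambda)-\frac{(1+\lambda)\hat r_0}{1+\hat r_0}\le\gc+C\delta^2-c\delta^{3/2}<\gc ,
\]
and $\gamma\to\gc$ as $\delta\to0$. The equation for $m=1$ is
\[
Q(\lambda+i\omega)-ge^{i\vartheta}=\frac{(1+\lambda+i\omega)\hat r_1}{(1+\delta)/2+\hat r_1}.
\]
The map $(g,\omega)\mapsto Q(i\omega)-ge^{i\vartheta}$ vanishes at $(g_0,\omega_0)$. Its real Jacobian is nonsingular there, because $\arg Q(i\omega)$ has nonzero derivative. The implicit function theorem therefore gives $(g,\omega)$ near $(g_0,\omega_0)$, depending continuously on $\psi$. In particular $0<g<\gamma$.

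With these parameters, set $\tilde\psi=\sum_{|m|\ge2}k_m\hat r_me^{im\varphi}$. By \eqref{eq:high},
\[
\|\tilde\psi\|_\infty\le C\|\tilde\psi\|_{H^1}\le C\|r\|_{L^2}\le C\delta^{5/4}\le\delta/2 .
\]
So $\psi\mapsto\tilde\psi$ is a continuous map of $\mathcal B$ into a compact subset of itself. By Schauder's theorem it has a fixed point, which satisfies \eqref{eq:four} for every $m$. The corresponding network has $b=0$, in-strength $\gamma<\gc$, and a trajectory that grows like $e^{\delta^2t}$. \qed

\subsection{Appendix B: Mortality of counter machines}

Mortality of counter programs is undecidable (Blondel et al., 2001a) and in fact $\Pi^0_2$-complete (Kurtz \& Simon, 2007). We recall the argument and adapt it to our form of machine.

Whether a counter program $\mathcal P$ halts on every input is $\Pi^0_2$-complete (Minsky, 1967; Rogers, 1967). From $\mathcal P$, build a program $\mathcal P'$ with an input counter $I$, a budget counter $B$ and scratch counters. Its main loop clears the scratch counters, increments $B$, and makes scratch copies of $I$ and $B$, restoring the originals. It then runs $\mathcal P$ on the copy of $I$, decrementing the copy of $B$ before each instruction. If $\mathcal P$ halts, so does $\mathcal P'$. If the budget runs out, the main loop starts again.

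Every inner loop exhausts a counter. So from any configuration, $\mathcal P'$ either halts or reaches the start of the main loop. From there it runs $\mathcal P$ on one fixed input with increasing budgets. Thus $\mathcal P'$ halts from every configuration if and only if $\mathcal P$ halts on every input.

To remove the program control, first duplicate instructions so that none is its own successor. Give each instruction a counter of its own. A set $\sigma$ is halting unless it contains exactly one instruction counter and that instruction is not a halt. In the remaining case, $\Delta(\sigma)$ performs the instruction, decrements its counter, and increments the counter of its successor. If the instruction counter exceeded $1$, two instruction counters are positive after this step, and the machine halts. The infinite runs of this machine are therefore exactly those of $\mathcal P'$.

\section*{References}
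\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Asarin, E., Maler, O., \& Pnueli, A. (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives. \emph{Theoretical Computer Science, 138}, 35--65.

Baeumer, B., \& Kresin, C. (2026). Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

Blondel, V. D., Bournez, O., Koiran, P., Papadimitriou, C. H., \& Tsitsiklis, J. N. (2001a). Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoretical Computer Science, 255}, 687--696.

Blondel, V. D., Bournez, O., Koiran, P., \& Tsitsiklis, J. N. (2001b). The stability of saturated linear dynamical systems is undecidable. \emph{Journal of Computer and System Sciences, 62}, 442--462.

Douglas, R. J., \& Martin, K. A. C. (2004). Neuronal circuits of the neocortex. \emph{Annual Review of Neuroscience, 27}, 419--451.

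Gamarnik, D., \& Katz, D. (2009). On deciding stability of multiclass queueing networks under buffer priority scheduling policies. \emph{Annals of Applied Probability, 19}, 2008--2037.

Hahnloser, R. H. R., Seung, H. S., \& Slotine, J.-J. (2003). Permitted and forbidden sets in symmetric threshold-linear networks. \emph{Neural Computation, 15}, 621--638.

Korda, M. (2026). Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.

Kurtz, S. A., \& Simon, J. (2007). The undecidability of the generalized Collatz problem. \emph{Lecture Notes in Computer Science, 4484}, 542--553.

Lu, S. H., \& Kumar, P. R. (1991). Distributed scheduling based on due dates and buffer priorities. \emph{IEEE Transactions on Automatic Control, 36}, 1406--1416.

Minsky, M. (1967). \emph{Computation: Finite and infinite machines}. Prentice-Hall.

Moylan, P. J., \& Hill, D. J. (1978). Stability criteria for large-scale systems. \emph{IEEE Transactions on Automatic Control, 23}, 143--149.

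Nozari, E., \& Cort\'es, J. (2021). Hierarchical selective recruitment in linear-threshold brain networks, Part I. \emph{IEEE Transactions on Automatic Control, 66}, 949--964.

Retnaraj, W., Betteti, S., Bullo, F., \& Cort\'es, J. (2026). Global stability certificates for asymmetric firing-rate networks. arXiv:2612.15707.

Rogers, H. (1967). \emph{Theory of recursive functions and effective computability}. McGraw-Hill.

Rutishauser, U., \& Douglas, R. J. (2009). State-dependent computation using coupled recurrent networks. \emph{Neural Computation, 21}, 478--509.

Rutishauser, U., Douglas, R. J., \& Slotine, J.-J. (2011). Collective stability of networks of winner-take-all circuits. \emph{Neural Computation, 23}, 735--773.

Seung, H. S. (1996). How the brain keeps the eyes still. \emph{Proceedings of the National Academy of Sciences, 93}, 13339--13344.

Seung, H. S., Richardson, T. J., Lagarias, J. C., \& Hopfield, J. J. (1998). Minimax and Hamiltonian dynamics of excitatory-inhibitory networks. \emph{Advances in Neural Information Processing Systems, 10}.

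Wersing, H., Beyn, W.-J., \& Ritter, H. (2001). Dynamical stability conditions for recurrent neural networks with unsaturating piecewise linear transfer functions. \emph{Neural Computation, 13}, 1811--1825.

\endgroup
\end{document}
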